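# When is a set-valued risk measure a robust multiobjective expectation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar coherent risk measure is a worst-case expectation. We determine when the same is true of set-valued risk measures that are convex for the upper set relation. We work with bounded random vectors on a nontrivial probability space and with a closed, convex, pointed and solid ordering cone in $\mathbb R^d$, $d\ge2$. Every coherent (respectively, convex) set-valued risk measure is a robust (respectively, penalized robust) expectation over finitely additive probabilities if and only if the dual cone has no isolated extreme ray.

More generally, suppose that the stellation of the ordering cone is pointed; this is the cone generated by the vectors violating at most one of its extreme inequalities. Then every coherent risk measure is a robust expectation up to an error in the stellation, and no smaller cone bounds the error. This covers markets with at least three currencies and uniform positive transaction costs. For the componentwise order, a coherent risk measure may contain no expectation at all, and it is a robust expectation exactly when it commutes with changes of units.

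**AMS subject classification:** 91G70, 90C29, 49J53, 52A20

**Keywords:** set-valued risk measures, set-valued robustness, dual representation, linear selections, ordering cones

## 1 Introduction

Suppose that a decision $\mathbf x\in\mathcal X$ produces a bounded $d$-dimensional random loss $\varphi(\mathbf x)$, and that losses are compared through a cone $C\subset\mathbb R^d$. There are two natural ways to choose $\mathbf x$ by set optimization.

**Set-robust problem.** Following Ehrgott et al. (2014), fix a family $\mathcal Q$ of vectors of probabilities, put $\mathbf F_{\mathcal Q}(X):=\{\mathbb E_{\mathbb Q}[X]:\mathbb Q\in\mathcal Q\}$, and

$$\text{minimize }\ \mathbf F_{\mathcal Q}(\varphi(\mathbf x))\quad\text{s.t. }\mathbf x\in\mathcal X.\tag{1}$$

**Risk minimization problem.** Fix a set-valued risk measure $\mathbf R$, specified by axioms, and

$$\text{minimize }\ \mathbf R(\varphi(\mathbf x))\quad\text{s.t. }\mathbf x\in\mathcal X.\tag{2}$$

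For $d=1$ and coherent $\mathbf R$, these are the same class of problems, by the representation theorem of Artzner et al. (1999) and Delbaen (2002). Convex risk measures require in addition a penalty (Föllmer and Schied, 2002; Frittelli and Rosazza Gianin, 2002). For $C=\mathbb R^d_+$, Hitaj et al. (2025) formulate axioms adapted to the upper set relation and prove that the *robust expectation*

$$\mathbf R(X)=\operatorname{cl}\operatorname{co}\mathbf F_{\mathcal Q}(X)-C\tag{3}$$

satisfies them. Thus (1) is a special case of (2). This paper is about the converse.

The scalar theorem represents each weighted scalarization of $\mathbf R$, but with measures that depend on the weight. The question is whether one family $\mathcal Q$ serves all weights. The answer depends on the geometry of $C$. Let $d\ge 2$, let $C$ be closed, convex, pointed and solid, and let the probability space be nontrivial. Denote by $\widehat C$ the closed convex cone generated by the vectors that violate at most one extreme inequality of $C$. We prove the following, with finitely additive probabilities throughout.

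- Every coherent risk measure has the form (3) if and only if the dual cone $C^*$ has no isolated extreme ray. The same condition characterizes the penalized representation of all convex risk measures (Theorem 11).
- If $\widehat C$ is pointed, every coherent risk measure satisfies $\mathbf F_{\mathcal Q}(X)-C\subseteq\mathbf R(X)\subseteq\mathbf F_{\mathcal Q}(X)-\widehat C$ for one family $\mathcal Q$ and all $X$. No smaller cone can replace $\widehat C$ (Theorem 9 and Proposition 10).
- For $C=\mathbb R^d_+$, there is a coherent risk measure for which no $\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}[X]\in\mathbf R(X)$ for all $X$. A coherent risk measure has the form (3) exactly when it commutes with rescalings of the components (Proposition 13).

So the scalar theorem extends unchanged to second-order cones in dimension at least three and to semidefinite cones. For the componentwise order, even its Hahn–Banach step fails.

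The closest earlier work is by Molchanov and Mühlemann (2019). Up to their continuity assumptions, our coherent risk measures are their normalized sublinear expectations, evaluated at the sets $X-C$. They obtain a dual set for each direction, which is our starting point (7). They also identify the minimal sublinear expectations that preserve deterministic sets. We impose no such axiom, and show when the dual sets are forced to fit together. Cascos and Molchanov (2007) study related depth-trimmed regions. The risk measures of Jouini et al. (2004) and Hamel and Heyde (2010) satisfy the opposite inclusion in the convexity axiom, and are not covered here.

Sublinear convex-valued maps are essentially the fans of Ioffe (1981). Without monotonicity and translativity, they are known to lack linear selections in general; see Zaslavskii (1981) and Protasov (2011). Finally, a planar section of the dual of $\widehat C$ appears in Grüne and Kamali Sarvestani (2005). They prove that, apart from exceptional configurations, iterated crossings of segments are dense in this region. Our geometric tool, Proposition 6, is a relative of their theorem in arbitrary dimension, with a different proof.

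Section 2 introduces the cones and proves the geometric result. Section 3 defines the risk measures, proves the representation theorems and treats the componentwise order. Section 4 gives examples.

## 2 Ordering cones and robust expectations

### 2.1 Basic notions and definitions

Throughout, $d\ge2$, and $(\Omega,\mathcal F,\mathbb P)$ contains an event $A_0$ with $0<\mathbb P(A_0)<1$. We write $L^\infty_d$ for the bounded $d$-dimensional random vectors. The set $\mathcal M$ of finitely additive probabilities vanishing on $\mathbb P$-null sets carries the weak* topology, in which it is compact.

**Cones.** The cone $C$ is closed, convex, pointed and solid. So is the cone of weights

$$W:=C^*=\{w:\langle w,z\rangle\ge0\text{ for all }z\in C\}.$$

We write $\operatorname{cone}B$ for the set of nonnegative combinations of elements of $B$.

A cone is *irreducible* if it is not a direct sum of two nonzero cones. Let $C=C_1\oplus\dots\oplus C_p$ be the decomposition into irreducible cones, with projections $\Pi_j$. Put $w^j:=\Pi_j^\top w$. Then $W=W_1\oplus\dots\oplus W_p$, where $W_j:=\Pi_j^\top W$ is a face of $W$ and is the irreducible cone dual to $C_j$.

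**Definition 1** *The* stellation *$\widehat C$ is the closed convex cone generated by the vectors $z$ such that $\langle v,z\rangle<0$ for at most one extreme ray $\mathbb R_+v$ of $W$. The* core *of $W$ is $W_0:=\widehat C^{\,*}\subseteq W$.*

**Remark 2** We have $\widehat C=C$ if and only if no extreme ray of $W$ is isolated among the extreme rays. Indeed, if $z$ is negative on exactly one extreme ray, that ray is isolated. Conversely, an isolated extreme ray lies outside the closed cone generated by the others, and can be separated from it.

The definition also gives $\widehat C=\bigoplus_j\widehat{C_j}$, so $W_0$ is the direct sum of the cores of the $W_j$. The cone $\widehat C$ is pointed exactly when $W_0$ is solid. In that case every $W_j$ has dimension at least two, because the stellation of a ray is a line.

**Expectations.** For $\mathbb Q=(\mathbb Q_1,\dots,\mathbb Q_p)\in\mathcal M^p$, set

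$$\mathbb E_{\mathbb Q}[X]:=\sum_{j=1}^p\mathbb E_{\mathbb Q_j}[\Pi_jX].$$

For $C=\mathbb R^d_+$ this is the componentwise expectation used by Hitaj et al. (2025). For irreducible $C$ there is a single probability.

No other linear map $T:L^\infty_d\to\mathbb R^d$ is monotone and fixes constants. Indeed, $z\mapsto T(z1_A)$ lies between $0$ and the identity, so every extreme vector of $C$ is an eigenvector. By irreducibility, the map is scalar on each $C_j$.

**Definition 3** *A* robust expectation *is a map of the form* (3) *with $\emptyset\ne\mathcal Q\subseteq\mathcal M^p$. A* penalized robust expectation *is a map*

$$X\mapsto\operatorname{cl}\big(\operatorname{co}\{\mathbb E_{\mathbb Q}[X]-\alpha:(\mathbb Q,\alpha)\in\mathcal A\}-C\big),\qquad\emptyset\neq\mathcal A\subseteq\mathcal M^p\times\mathbb R^d.$$

### 2.2 Canonical decompositions of weights

**Definition 4** *A closed set $S\subseteq W$, stable under multiplication by nonnegative scalars, is* canonical *if every $w\in W$ is a sum $w=a_1+\dots+a_m$ of linearly independent vectors of $S$ such that*

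$$B\subseteq S\text{ finite},\quad w\in\operatorname{cone}B\quad\Longrightarrow\quad a_1,\dots,a_m\in\operatorname{cone}B.\tag{4}$$

Two such decompositions generate the same simplicial cone, so they coincide up to order. We call $a_1,\dots,a_m$ the *components* of $w$.

**Lemma 5** *Let $S$ be canonical, and let $w$ have components $a_1,\dots,a_m$.*

**(a)** *$S$ contains the extreme rays of $W$. If $B,B'\subseteq S$ are finite and $\operatorname{cone}B\cap\operatorname{cone}B'$ is a ray, then this ray lies in $S$.*

**(b)** *Every element of $S\cap\operatorname{cone}\{a_1,\dots,a_m\}$ is a multiple of one $a_j$. In particular, for $t_j>0$, the components of $\sum_jt_ja_j$ are the $t_ja_j$.*

**(c)** *If $\phi:\mathbb R^d\to\mathbb R$ is sublinear, then $f_\phi(w):=\sum_j\phi(a_j)$ is sublinear on $W$.*

**Proof.** (a) In both cases, the components of a point of the ray lie on the ray.

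(b) Let $0\neq s=\sum_j\sigma_ja_j\in S$ with $\sigma_j\ge0$, and let $\sigma_k$ be the largest coefficient. Then $w\in\operatorname{cone}\{s,a_j:j\ne k\}$. By (4), $a_k$ belongs to this cone, which forces $\sigma_j=0$ for $j\ne k$.

(c) By adding $\varepsilon|\cdot|$ and letting $\varepsilon\downarrow0$, we may assume that $\phi$ is strictly subadditive on linearly independent vectors. Let $g(w)$ be the infimum of $\sum_k\phi(s_k)$ over the finite decompositions $w=\sum_ks_k$ with $s_k\in S$. The function $g$ is sublinear.

For fixed rays, the minimization is a linear program with a compact feasible set. Hence linearly independent families suffice. Since $S$ is closed and $W$ is pointed, such a family $(s_k)$ attains the infimum.

By (4), $a_j=\sum_k\theta_ks_k$ with $\theta_k\ge0$. Suppose that two of the $\theta_k$ are positive. Replacing each $s_k$ by $(1-\varepsilon\theta_k)s_k$ and adding the term $\varepsilon a_j$ then lowers the cost, which is impossible. So each $a_j$ is a multiple of one $s_k$. By linear independence the two families coincide, and $f_\phi=g$. ■

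**Proposition 6** *If $W$ is irreducible and $S$ is canonical, then $\operatorname{int}W_0\subseteq S$.*

**Proof.** Assume $\operatorname{int}W_0\neq\emptyset$, and let $m$ be the largest number of components of a point of $\operatorname{int}W_0$. We suppose $m\ge2$ and derive a contradiction.

*Step 1: the components are locally Lipschitz.* Let $\phi$ be positively homogeneous and smooth away from $0$. Then $\phi+c|\cdot|$ is sublinear for large $c$. By Lemma 5(c), $f_\phi$ is a difference of convex functions, hence locally Lipschitz on $\operatorname{int}W$.

Take $\bar w\in\operatorname{int}W_0$ with components $\bar a_1,\dots,\bar a_m$. Choose smooth functions $\chi_j\ge0$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero, with disjoint supports and with $\chi_j=1$ near $\bar a_j$. Put $G_j(w):=\sum_a\chi_j(a)a$, summing over the components of $w$. The map $G_j$ is Lipschitz near $\bar w$, and $G_j(\bar w)=\bar a_j\ne0$.

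For $w$ near $\bar w$, the support of each $\chi_j$ therefore contains a component of $w$, and exactly one by the maximality of $m$. This component has the direction of $G_j(w)$, so $\chi_j$ equals $1$ on it. Thus, on an open set $U\subseteq\operatorname{int}W_0$, the components are Lipschitz maps $a_1(\cdot),\dots,a_m(\cdot)$. By Rademacher's theorem they are all differentiable on a set $D$ of full measure in $U$.

For $w\in D$, write $a_j$ for $a_j(w)$ and $P_j$ for the derivative of $a_j(\cdot)$ at $w$. Then $\sum_jP_j$ is the identity, and $P_ja_l=\delta_{jl}a_l$ by Lemma 5(b).

*Step 2: the $P_j$ are complementary projections.* Fix $y\in\mathbb R^d$ and an index $l$. For small $\varepsilon>0$, put $s_l:=a_l(w+\varepsilon y)$ and $s_k:=a_k$ for $k\ne l$. These vectors are linearly independent, and

$$w':=\sum_ks_k=w+\varepsilon P_ly+o(\varepsilon).$$

By (4), $a_j(w')=\sum_k\theta_{jk}s_k$ with $\theta_{jk}\ge0$ and $\sum_j\theta_{jk}=1$. Hence, for $j\neq l$,

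$$\varepsilon P_jP_ly+o(\varepsilon)=a_j(w')-s_j\in\operatorname{cone}\{-s_j,\ s_k:k\ne j\}.$$

In the limit, $P_jP_ly$ belongs to the pointed cone $\operatorname{cone}\{-a_j,\ a_k:k\ne j\}$. The same holds for $-y$, so $P_jP_l=0$ for $j\ne l$. This proves the claim.

*Step 3: position of $S$.* We show that, for $w\in D$,

$$\text{each }s\in S\text{ has an index }l\text{ such that }P_js\in-\mathbb R_+a_j\text{ for all }j\ne l.\tag{5}$$

Let $L$ be the span of the $a_j$. Suppose first that $s\notin L$. By (4), each $a_j(w+\varepsilon s)$ is a nonnegative combination of the independent vectors $s,a_1,\dots,a_m$. Its coefficient on $a_j$ is at most one, because the components sum to $w+\varepsilon s$. Differentiation gives

$$P_js=\theta_js+\sum_kc_{jk}a_k,\qquad c_{jj}\le0.$$

Choose $l$ with $P_ls\notin\mathbb Ra_l$. For $j\ne l$, applying $P_l$ gives $\theta_jP_ls+c_{jl}a_l=0$, so $\theta_j=0$. Applying $P_j$ then gives $P_js=c_{jj}a_j$.

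Suppose now that $s=\sum_j\sigma_ja_j\in L$, with some $\sigma_j>0$. Then

$$\operatorname{cone}\{a_j:\sigma_j>0\}\cap\operatorname{cone}\{s,\ a_j:\sigma_j<0\}=\mathbb R_+\textstyle\sum_j\sigma_j^+a_j.$$

By Lemma 5(a) and (b), only one $\sigma_j$ is positive. This proves (5).

*Step 4: choice of a generic point.* Let $Y_j$ be the span of $a_j(U)$. Shrink $U$ until $\sum_j\dim Y_j$ is minimal, so that no further shrinking changes the $Y_j$. Put $Z_j:=\sum_{l\ne j}Y_l$. After shrinking again, for each $j$ either $Y_j\subseteq Z_j$, or $a_j(w)\notin Z_j$ for all $w\in U$.

Let $w\in D\cap U$. The range of $P_l$ lies in $Y_l$, so $\ker P_j\subseteq Z_j$. Moreover, $Y_l$ is spanned by points of $S$ arbitrarily close to $a_l$. For these points the index in (5) must be $l$. Consequently

$$\ker P_j\subseteq Z_j\subseteq\ker P_j+\mathbb Ra_j.$$

If $Y_j\subseteq Z_j$, then $Z_j=\mathbb R^d$ and $P_j$ has range $\mathbb Ra_j$. Otherwise $Z_j=\ker P_j$. Let $I:=\{j:\operatorname{codim}Z_j\le1\}$. For $j\in I$ we can write $P_jy=\xi_j(y)a_j$ with $\xi_j$ linear. For $j\notin I$, the kernel of $P_j$ is the fixed subspace $Z_j$, of codimension at least two.

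Take a countable dense subset $S_0$ of $S$. Fix, for the rest of the proof, a point $w\in D\cap U$ outside all the proper subspaces $Z_j+\mathbb Rs$ with $j\notin I$ and $s\in S_0$. For such $j$ and $s$, the equality $P_js=\gamma a_j$ means that $s-\gamma w\in Z_j$, and so $\gamma=0$. Together with (5), this gives every $s\in S_0$ an index $l$ such that

$$P_js=0\quad(j\notin I,\ j\ne l),\qquad\xi_j(s)\le0\quad(j\in I,\ j\ne l).\tag{6}$$

For each $l$ these conditions are closed, so every $s\in S$ has such an index.

If $I=\emptyset$, then $S$ lies in the union of the ranges of the $P_j$. Since $W=\operatorname{cone}S$, this makes $W$ reducible. Hence $I\ne\emptyset$.

*Step 5: a counting argument.* For $k\in I$, let $S^k:=\{s\in S:\xi_k(s)>0\}$. By (6), each $s\in S^k$ equals $\sum_{i\in I}\xi_i(s)a_i$, with $\xi_i(s)\le0$ for $i\ne k$. Say that $k$ *uses* $j\in I$ if $\xi_j(s)<0$ for some $s\in S^k$.

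No $j$ is used by two distinct indices $k,k'$. Otherwise, take $s\in S^k$ and $s'\in S^{k'}$ with $\xi_j(s)=\xi_j(s')=-1$, and put

$$r:=\sum_{i\in I}\max\{\xi_i(s),\xi_i(s')\}\,a_i.$$

Then

$$\operatorname{cone}\{s,\ a_i:\xi_i(s)<\xi_i(s')\}\cap\operatorname{cone}\{s',\ a_i:\xi_i(s')<\xi_i(s)\}=\mathbb R_+r.$$

Indeed, for a point of the intersection, coordinate $j$ forces the coefficients of $s$ and $s'$ to agree, and the other coefficients are then determined. By Lemma 5(a), $r\in S$. But $\xi_k(r)>0$ and $\xi_{k'}(r)>0$, contrary to (6).

It follows that some $k\in I$ uses at most one index. Then $S^k$ consists of positive multiples of $a_k$, or of vectors $a_k-\gamma a_j$ with $j$ fixed and $\gamma\ge0$. If two values $\gamma<\gamma'$ occur, then

$$a_k-\gamma a_j=(a_k-\gamma'a_j)+(\gamma'-\gamma)a_j$$

is not extreme in $W$. So $S^k$ meets at most one extreme ray of $W$. As all extreme rays lie in $S$, the vector representing $-\xi_k$ belongs to $\widehat C$. This contradicts $w\in W_0$, since $-\xi_k(w)=-1$. ■

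## 3 Link with set-valued risk measures

### 3.1 Set-valued risk measures: definition

For $C=\mathbb R^d_+$, the following is Definition 15 of Hitaj et al. (2025), with all instruments eligible and with $X$ denoting a loss rather than a gain.

**Definition 7** *A* convex risk measure *assigns to each $X\in L^\infty_d$ a nonempty closed convex set $\mathbf R(X)=\mathbf R(X)-C$, in such a way that:*

(N) $\mathbf R(0)\subseteq-C$;

(T) $\mathbf R(X+u)=\mathbf R(X)+u$ *for* $u\in\mathbb R^d$;

(M) $\mathbf R(X)\subseteq\mathbf R(X')$ *whenever* $X'-X\in C$ *a.s.;*

(CVX) $\mathbf R(tX+(1-t)X')\subseteq t\mathbf R(X)+(1-t)\mathbf R(X')$ *for* $t\in(0,1)$.

*It is* coherent *if also $\mathbf R(tX)=t\mathbf R(X)$ for $t>0$. A* scenario *of $\mathbf R$ is a $\mathbb Q\in\mathcal M^p$ with $\mathbb E_{\mathbb Q}[X]\in\mathbf R(X)$ for all $X$.*

For $w\in W$, let $h(w,X):=\sup\{\langle w,u\rangle:u\in\mathbf R(X)\}$. This function is finite. It is sublinear and lower semicontinuous in $w$, convex and monotone in $X$, and satisfies

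$$h(w,0)\le0,\qquad h(w,X+u)=h(w,X)+\langle w,u\rangle.$$

Conversely, every function with these properties defines a convex risk measure. The sum in (CVX) is closed, because both terms have the pointed recession cone $-C$. Since $C$ is solid, (T) and (M) give a constant $\kappa$ with

$$|h(w,X)-h(w,X')|\le\kappa|w|\,\|X-X'\|_\infty.$$

We will also use the fact that a closed convex function is determined by its values on the interior of its domain, when that interior is nonempty (Rockafellar, 1970, Theorem 7.5).

Let $\mathbf R$ be coherent, and let $K(w)$ be the set of linear functionals $\mu\le h(w,\cdot)$ on $L^\infty_d$. This set is convex and weak*-compact. The Hahn–Banach theorem and sublinearity in $w$ give

$$h(w,X)=\max_{\mu\in K(w)}\mu(X),\qquad K(u+v)\subseteq K(u)+K(v).\tag{7}$$

Each $\mu\in K(w)$ is determined by the vectors $\mu[A]$ defined by $\langle\mu[A],z\rangle=\mu(z1_A)$. By (M) and (T),

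$$\mu[A]\in W,\qquad\mu[A]+\mu[A^c]=w.\tag{8}$$

We write $w\mathbb Q$ for the functional $X\mapsto\langle w,\mathbb E_{\mathbb Q}[X]\rangle$.

Call $w\in W$ *rigid* if $\mu[A]\in\mathbb R_+w$ for every coherent risk measure, every $\mu\in K(w)$ and every event $A$.

**Lemma 8** *The set $S$ of rigid weights is canonical.*

**Proof.** The set $S$ is stable under nonnegative scaling, and contains the extreme rays of $W$ by (8).

Let $w_n\in S$ tend to $w\ne0$, and let $z\perp w$. Choose $z_n\perp w_n$ with $z_n\to z$. Then $h(w_n,z_n1_A)=0$. Lower semicontinuity and the Lipschitz bound give $h(w,z1_A)\le0$. So $\langle\mu[A],z\rangle\le0$ for all $\mu\in K(w)$ and all $z\perp w$. Thus $w$ is rigid, and $S$ is closed.

Now set

$$J(w):=\bigcap\{\operatorname{cone}B:\ B\subseteq S\text{ finite},\ w\in\operatorname{cone}B\}.$$

(This resembles the convex paving of De March and Touzi (2019).) It is a closed pointed convex cone containing $w$. By (7), $\mu[A]\in J(w)$ for $\mu\in K(w)$. By definition, $a\in J(w)$ implies $J(a)\subseteq J(w)$.

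Let $a$ span an extreme ray of $J(w)$, and let $\mu\in K(a)$. The vectors $\mu[A]$ and $\mu[A^c]$ lie in $J(w)$ and sum to $a$. Hence they are multiples of $a$, and $a\in S$. By Carathéodory's theorem, $w$ is a sum of linearly independent extreme vectors of $J(w)$. These satisfy (4). ■

### 3.2 From risk minimization to robust set-optimization

**Theorem 9** *Assume that $\widehat C$ is pointed.*

**(a)** *For every convex risk measure $\mathbf R$ there is $\mathcal A\subseteq\mathcal M^p\times\mathbb R^d$ such that, for all $X$,*

$$\operatorname{cl}\big(\mathbf R(X)-\widehat C\big)=\operatorname{cl}\big(\operatorname{co}\{\mathbb E_{\mathbb Q}[X]-\alpha:(\mathbb Q,\alpha)\in\mathcal A\}-\widehat C\big).$$

**(b)** *For every coherent risk measure $\mathbf R$, the set $\mathcal Q$ of its scenarios is nonempty, convex and weak\*-compact, and, for all $X$,*

$$\mathbf F_{\mathcal Q}(X)-C\ \subseteq\ \mathbf R(X)\ \subseteq\ \mathbf F_{\mathcal Q}(X)-\widehat C.\tag{9}$$

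**Proof.** Let $O:=\operatorname{int}W_0$. For $w\in O$ define

$$\Lambda_wX:=(\langle w^j,X\rangle)_{j\le p}\in(L^\infty)^p.$$

*Step 1: $h(w,X)$ depends on $X$ only through $\Lambda_wX$.* Since $W_j$ is a face of $W$, Lemma 8 shows that $S\cap W_j$ is canonical in $W_j$. By Proposition 6 and Remark 2, each $w^j$ is rigid when $w\in O$. For a coherent risk measure, the inclusion $K(w)\subseteq\sum_jK(w^j)$ then shows that every $\mu\in K(w)$ has the form $w\mathbb Q$. In particular, $h(w,Z)=0$ when $\Lambda_wZ=0$.

For a convex risk measure, put $h_\infty(w,Z):=\lim_{t\to\infty}h(w,tZ)/t$. This function is finite, sublinear in each variable, monotone and translative. Its lower semicontinuous hull in $w$ is $\lim_{\varepsilon\downarrow0}h_\infty(w+\varepsilon e,Z)$, for any $e\in\operatorname{int}W$. The hull keeps these properties, so it defines a coherent risk measure, and it agrees with $h_\infty$ on $\operatorname{int}W$.

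Thus $h_\infty(w,\pm Z)=0$ when $w\in O$ and $\Lambda_wZ=0$. Since $h(w,X+Z)\le h(w,X)+h_\infty(w,Z)$, we conclude that

$$h(w,X)=H(w,\Lambda_wX),\qquad H(w,Y):=h\Big(w,\sum_j\frac{Y_jc_j}{\langle w,c_j\rangle}\Big),$$

where $c_j\in C_j\setminus\{0\}$ are fixed. The function $H$ is continuous on $O\times(L^\infty)^p$ and increasing in $Y$. It satisfies $H(w,Y+t)=H(w,Y)+\sum_jt_j$ for $t\in\mathbb R^p$.

*Step 2: $H$ is jointly sublinear.* Joint positive homogeneity is clear. Let $u,v\in O$ be such that $u^j$ and $v^j$ are linearly independent for every $j$. Given $Y$ and $Y'$, we can find one $X$ with $\Lambda_uX=Y$ and $\Lambda_vX=Y'$. Therefore

$$H(u+v,Y+Y')=h(u+v,X)\le h(u,X)+h(v,X)=H(u,Y)+H(v,Y').\tag{10}$$

Such pairs $(u,v)$ are dense, because $\dim W_j\ge2$. By continuity, subadditivity holds for all pairs.

It follows that $H$ is the pointwise maximum of its continuous linear minorants. By monotonicity and translativity, each of them has the form

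$$(w,Y)\mapsto\sum_j\mathbb E_{\mathbb Q_j}[Y_j]-\langle w,\alpha\rangle,\qquad(\mathbb Q,\alpha)\in\mathcal M^p\times\mathbb R^d.$$

Let $\mathcal A$ be the set of the pairs that occur. Then

$$h(w,X)=\max_{(\mathbb Q,\alpha)\in\mathcal A}\langle w,\mathbb E_{\mathbb Q}[X]-\alpha\rangle\qquad(w\in O).$$

The two sets in (a) have support functions that agree on $O$ and are infinite outside $W_0$. This proves (a).

*Step 3: the outer inclusion.* Let $\mathbf R$ be coherent. Then $H(v,0)=0$ and $H(tw,Y)=H(w,Y)$ for $t>0$. For $u,w\in O$ and small $\varepsilon>0$, we have $w-\varepsilon u\in O$, so (10) gives

$$H(w,Y)\le H(\varepsilon u,Y)+H(w-\varepsilon u,0)=H(u,Y).$$

Hence $H$ does not depend on $w$. Let $\mathcal Q$ now denote the nonempty convex weak*-compact set of those $\mathbb Q$ with $\sum_j\mathbb E_{\mathbb Q_j}[Y_j]\le H(w,Y)$ for all $Y$. Then

$$K(w)=\{w\mathbb Q:\mathbb Q\in\mathcal Q\}\qquad(w\in O).\tag{11}$$

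This yields the outer inclusion in (9), and shows that every scenario belongs to $\mathcal Q$.

*Step 4: the inner inclusion.* It remains to show that every element of $\mathcal Q$ is a scenario. By the Krein–Milman theorem, it suffices to prove $w\mathbb Q\in K(w)$ when $\mathbb Q$ is an extreme point of $\mathcal Q$ and $w\in\operatorname{int}W$.

Fix $e\in O$, and let $\tau_j>0$ be the largest number with $w^j-\tau_je^j\in W_j$. Put $u:=\sum_j\tau_je^j\in O$ and $v:=w-u\in W$. Each $v^j$ lies on the relative boundary of $W_j$. So there are $z_j\in C_j$ with $\langle v,z_j\rangle=0$ and $\langle u,z_j\rangle=1$.

Choose $t>0$ with $w+tu\in O$. By (7) and (11),

$$(w+tu)\mathbb Q=\mu+tu\mathbb Q',\qquad\mu=u\mathbb Q''+\nu,$$

for some $\mu\in K(w)$, $\nu\in K(v)$ and $\mathbb Q',\mathbb Q''\in\mathcal Q$. By (8), $\langle\nu[A],z_j\rangle=0$. Evaluation at $z_j1_A$, for all $j$ and $A$, gives

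$$(1+t)\mathbb Q=\mathbb Q''+t\mathbb Q'.$$

Since $\mathbb Q$ is extreme, $\mathbb Q'=\mathbb Q$. Hence $w\mathbb Q=\mu\in K(w)$. ■

The cone $\widehat C$ in (9) cannot be reduced.

**Proposition 10** *Let $C'$ be a closed convex cone. Suppose that, for every coherent risk measure $\mathbf R$, there is a nonempty set $\mathcal Q$ of scenarios with $\mathbf R(X)\subseteq\operatorname{cl}\operatorname{co}\mathbf F_{\mathcal Q}(X)-C'$ for all $X$. Then $\widehat C\subseteq C'$.*

**Proof.** Taking $X=0$ gives $C\subseteq C'$. Let $v$ be an extreme vector of $W$. Let $z$ satisfy $\langle v,z\rangle=-1$ and be positive on all other extreme rays. Put $\sigma(Y):=\mathbb E_{\mathbb P}[(Y-\mathbb E_{\mathbb P}Y)^+]$ and

$$\mathbf R_z(X):=\mathbb E_{\mathbb P}[X]-\sigma(\langle v,X\rangle)\operatorname{co}\{0,z\}-C.\tag{12}$$

With $\ell(w):=\max\{0,-\langle w,z\rangle\}$, its support function is

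$$h(w,X)=\langle w-\ell(w)v,\mathbb E_{\mathbb P}[X]\rangle+\ell(w)\,\mathbb E_{\mathbb P}\big[\max\{\langle v,X\rangle,\mathbb E_{\mathbb P}\langle v,X\rangle\}\big].$$

In any decomposition of $w$ into extreme vectors, the coefficient of $v$ is at least $\ell(w)$. So $w-\ell(w)v\in W$, and $h$ is monotone in $X$. It is also sublinear and translative in $X$. Thus $\mathbf R_z$ is coherent.

Since $W$ has at least two extreme rays, some $w\in\operatorname{int}W$ satisfies $\langle w,z\rangle>0$. For this weight, $h(w,X)=\langle w,\mathbb E_{\mathbb P}[X]\rangle$. Hence the only scenario of $\mathbf R_z$ is $(\mathbb P,\dots,\mathbb P)$. Taking $X=v1_{A_0}$ in the hypothesis gives $z\in C'$.

Finally, every generator of $\widehat C$ outside $C$ is a limit of positive multiples of such vectors $z$, as one sees by adding a small vector of $\operatorname{int}C$. ■

**Theorem 11** *Under the standing assumptions of Subsection 2.1, the following are equivalent.*

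**(a)** *Every coherent risk measure is a robust expectation.*

**(b)** *Every convex risk measure is a penalized robust expectation.*

**(c)** *The dual cone $W$ has no isolated extreme ray.*

**Proof.** Under (c), we have $\widehat C=C$ by Remark 2, and Theorem 9 gives (a) and (b).

If (c) fails, there is a coherent risk measure $\mathbf R_z$ as in (12). Suppose that it is a penalized robust expectation, and let $(\mathbb Q,\alpha)\in\mathcal A$. Then

$$\mathbb E_{\mathbb Q}[X]-\alpha/t\in\mathbf R_z(X)\qquad\text{for all }X\text{ and all }t>0.$$

So $\alpha\in C$ and $\mathbb Q$ is a scenario, that is, $\mathbb Q=(\mathbb P,\dots,\mathbb P)$. It follows that $\mathbf R_z(X)\subseteq\mathbb E_{\mathbb P}[X]-C$. This is false for $X=v1_{A_0}$, because $z\notin C$. Hence both (a) and (b) fail. ■

We return to the optimization problems. A point $\bar{\mathbf x}$ is a *strict* solution for a set-valued objective $\mathbf G$ and a cone $C$ if no other feasible $\mathbf x$ satisfies $\mathbf G(\mathbf x)\subseteq\mathbf G(\bar{\mathbf x})-C$. It is a *weak* solution if the same holds with $\operatorname{int}C$ in place of $C$.

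**Corollary 12** *Let $\widehat C$ be pointed, and let $\mathbf R$ be coherent with set of scenarios $\mathcal Q$. For any $\varphi:\mathcal X\to L^\infty_d$, every strict (weak) solution of* (1) *for $\widehat C$ is a strict (weak) solution of* (2) *for $C$. If $W$ has no isolated extreme ray, the two problems have the same strict and the same weak solutions.*

**Proof.** By (9), the inclusion $\mathbf R(X)\subseteq\mathbf R(X')-C$ implies $\mathbf F_{\mathcal Q}(X)\subseteq\mathbf F_{\mathcal Q}(X')-\widehat C$, and likewise with interiors. If $\widehat C=C$, then $\mathbf R=\mathbf F_{\mathcal Q}-C$, and these implications are equivalences. ■

### 3.3 The componentwise order

For $C=\mathbb R^d_+$ we have $\widehat C=\mathbb R^d$, so Theorem 9 does not apply. In fact, even the existence of a scenario is lost.

**Proposition 13** *Let $C=\mathbb R^d_+$.*

**(a)** *There is a coherent risk measure with no scenario.*

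**(b)** *A coherent risk measure is a robust expectation if and only if $\mathbf R(DX)=D\mathbf R(X)$ for every $X$ and every diagonal matrix $D$ with positive diagonal entries.*

**Proof.** (a) Consider the planar segments

$$G_0=[-1,3]\times\{0\},\qquad G_1=[0,2]\times\{0\},\qquad G_2=\operatorname{co}\{(1,0),(0,1)\},$$

$$G_3=\{0\}\times[0,2],\qquad G_4=\{0\}\times[-1,3].$$

They satisfy $2G_k\subseteq G_{k-1}+G_{k+1}$ for $k=1,2,3$. Define $g$ on $\mathbb R^2_+\times\mathbb R^2$ by

$$g((4-k,k),y):=\max_{q\in G_k}\langle q,y\rangle,\qquad k=0,\dots,4,$$

extended linearly in the first variable between consecutive rays. The inclusions make $g$ sublinear in the first variable, and it is sublinear in $y$ by construction. Checking the five rays gives $|g(w,y)|\le w_1|y_1|+w_2|y_2|$.

Put $X^\pm:=\frac12\big(\mathbb E_{\mathbb P}[X\mid A_0]\pm\mathbb E_{\mathbb P}[X\mid A_0^c]\big)$ and

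$$h(w,X):=\langle w,X^+\rangle+g\big((w_1,w_2),(X_1^-,X_2^-)\big).$$

If $X\le0$, then $|X_i^-|\le-X_i^+$, so $h(w,X)\le0$. By subadditivity, $h$ is monotone in $X$. It is also translative, and so it defines a coherent risk measure.

Suppose that $\mathbb Q$ is a scenario, and put $q_i:=2\mathbb Q_i(A_0)-1$. Testing with $X=(y_1,y_2,0,\dots,0)(1_{A_0}-1_{A_0^c})$ gives

$$((4-k)q_1,\ kq_2)\in G_k,\qquad k=0,\dots,4.$$

The cases $k=1$ and $k=3$ force $q_2=0$ and $q_1=0$. This contradicts the case $k=2$, since $0\notin G_2$.

(b) Necessity is immediate. Conversely, let $\mathbf 1:=(1,\dots,1)$. By (8), $K(\mathbf 1)=\{\mathbf 1\mathbb Q:\mathbb Q\in\mathcal Q\}$ for some $\mathcal Q\subseteq\mathcal M^d$. For $w\in\operatorname{int}\mathbb R^d_+$ and $D=\operatorname{diag}(w)$,

$$h(w,X)=h(\mathbf 1,DX)=\max_{\mathbb Q\in\mathcal Q}\langle w,\mathbb E_{\mathbb Q}[X]\rangle,$$

which is (3). ■

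For non-simplicial cones whose stellation is not pointed, Theorem 11 shows that the representation fails. We do not decide for which of these cones a scenario always exists.

## 4 Illustrative examples

### 4.1 Second-order and semidefinite cones

Let $C$ be the second-order cone in dimension $d\ge3$, or the cone of positive semidefinite matrices of order at least two. The extreme rays of the dual cone form a connected set with more than one element. Hence $C$ is irreducible and Theorem 11 applies. Every coherent risk measure is

$$\mathbf R(X)=\{\mathbb E_{\mathbb Q}[X]:\mathbb Q\in\mathcal Q\}-C$$

for a set $\mathcal Q$ of scalar probabilities. In particular, the axioms alone force all components of $X$ to be evaluated under a common distribution.

### 4.2 Currency markets

Consider $d\ge3$ currencies with a uniform proportional transaction cost $\lambda>0$, as in Kabanov (1999). Let $C$ be the solvency cone. Its dual is the cone of consistent prices

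$$W=\{w\ge0:\ w_i\le(1+\lambda)w_j\ \text{ for all }i,j\}=\operatorname{cone}\big(\mathbf 1+\lambda[0,1]^d\big).$$

The extreme vectors are $v_B=\mathbf 1+\lambda1_B$, for $\emptyset\ne B\subsetneq\{1,\dots,d\}$, and they satisfy $v_B+v_{B^c}=(2+\lambda)\mathbf 1$. If $W$ were a direct sum of two nonzero cones, the two parts of the interior point $\mathbf 1$ would be multiples of $v_B$ and $v_{B^c}$ for every $B$. This is impossible, so $W$ is irreducible.

Let $y\in[0,1]^d$ be at $\ell^1$-distance at least one from every vertex of the cube. For each $B$, the point $y$ is then a convex combination of vertices other than $1_B$. Also, $\mathbf 1$ is a positive combination of extreme vectors other than $v_B$. Hence $\mathbf 1+\lambda y\in W_0$. These points include a neighborhood of the center of the cube, and they omit at most a fraction $2^d/d!$ of its volume.

The core is therefore solid, and Theorem 9 applies. Every coherent risk measure has a nonempty set $\mathcal Q$ of scalar scenarios, and

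$$\sup_{u\in\mathbf R(X)}\langle w,u\rangle=\max_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[\langle w,X\rangle]\qquad\text{for all }w\in W_0.$$

At these prices, the set-valued risk is a single scalar coherent risk measure applied to the converted loss.

With two currencies the solvency cone is linearly isomorphic to $\mathbb R^2_+$, and by Proposition 13 a coherent risk measure may have no scenario at all.
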